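# LOWER BOUNDS FOR NONSMOOTH STEEPEST DESCENT WITH ARBITRARY POSITIVE STEP LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives lower bounds for the subgradient method that hold for all positive step lengths, even those chosen with full knowledge of the function. Each subgradient is either the one of least norm (steepest descent) or an extreme point of the subdifferential. In the plane, finite termination at a sharp minimum can be impossible from almost every starting point. In $\mathbb R^3$, the linear rate of Shor and Goffin and the order $1/\sqrt N$ for Lipschitz functions cannot be improved in the worst case. For Lipschitz convex functions with weak sharp minima and condition number $\kappa$, sufficient descent with constant $m$ always permits convergence to a minimizer if $m<1/\kappa^2$. If $m>1/\kappa^2$, it can force convergence to a non-optimal point from an open set of starting points in $\mathbb R^3$. The three-dimensional lower bounds extend to arbitrary subgradients for deterministic algorithms that make finitely many local queries per step.

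**Key words:** *steepest descent, subgradient method, weak sharp minima, finite termination, lower bounds*

**Mathematics Subject Classification:** *90C25, 90C60, 65K05*

## 1 Introduction

Let $f$ be a finite convex function on $\mathbb R^n$ whose set $S$ of minimizers is non-empty, and let $f_{min}$ be its least value. The set $S$ consists of *weak sharp minima* with modulus $\alpha>0$ if

$$f(x)-f_{min}\ge \alpha\,\mathrm{dist}(x,S)\qquad\forall x\in\mathbb R^n. \tag{1}$$

When $S$ is a single point, we speak of a *sharp minimum*. If $f$ is also Lipschitz with constant $L$, its *condition number* is $\kappa=L/\alpha$.

Under (1), the proximal point method with step lengths bounded away from zero reaches $S$ in finitely many iterations [5, 12]. Deng [4, Theorem 3.1] obtained the same conclusion for the subgradient method

$$x_{i+1}=x_i-t_ix_i^*,\qquad x_i^*\in\partial f(x_i),\quad t_i>0, \tag{2}$$

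provided that it is implemented with the sufficient descent condition

$$f(x_{i+1})\le f(x_i)-m\,t_i\|x_i^*\|^2 \tag{3}$$

and with $\sum t_i=\infty$. Here $m$ is a constant, which we take in $(0,1)$. That theorem leaves open whether such step lengths exist. More generally, one may ask how much the best possible line search can do for (2).

Two kinds of negative results are known. The first concerns particular line searches. Steepest descent with exact line search may converge to a non-optimal point; see Wolfe [14] and [7, Chapter VIII]. Asl and Overton [2] found the same behavior for Armijo–Wolfe steps on a function with one kink, as long as the iterates avoid the kink. In their example, a step onto the kink followed by a step along the subgradient of least norm removes the difficulty.

The second kind is the oracle bound of Nemirovsky and Yudin [9]. It is of order $1/\sqrt N$ after $N$ steps, but it needs a dimension that grows with $N$. In fixed dimension the oracle complexity is only logarithmic in the accuracy, which leaves room for large gains from good step lengths. For smooth functions, step lengths alone do improve the classical rates [1, 3]; a lower bound for preassigned step lengths is given in [8].

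We show that for nonsmooth steepest descent there is no such gain in the worst case, already in $\mathbb R^3$. Call $x^*\in\partial f(x)$ *basic* if it is the element of least norm or an extreme point of $\partial f(x)$. A *run* is a sequence (2) with basic subgradients and arbitrary positive step lengths, stopped only if it reaches $S$. Our results are the following.

- In $\mathbb R^2$ there are functions with a sharp minimum, and with $\kappa$ arbitrarily close to $1$, on which no run started outside one ray terminates (Theorem 2.1).
- In $\mathbb R^3$ no choice of run improves the worst-case convergence ratio of Shor [13] and Goffin [6] (Theorem 3.1). The worst-case rates of Polyak [10] are optimal up to constants (Theorem 3.2 and Corollary 3.1).
- Under (3), convergence to $S$ can always be arranged if $m\kappa^2<1$, and can be impossible for all runs from an open set in $\mathbb R^3$ if $m\kappa^2>1$ (Theorem 4.2).

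The main difficulty is that a line search can land exactly on any kink that it crosses. We therefore use a singular set of codimension two, and design the function so that no finite sequence of steps can reach it.

Section 5 extends the three-dimensional bounds to arbitrary subgradients, for deterministic algorithms that use local information. We do not settle the remaining case, in which arbitrary subgradients are chosen with full knowledge of $f$.

Standard facts of convex analysis are taken from [11]. All norms are Euclidean.

## 2 Finite Termination

Let $0<\eta\le 1/2$. We call a convex function $\varphi:\mathbb R^2\to\mathbb R$ *$\eta$-round* if $\varphi(0)=0$ and

$$\Big\|y^*-\frac{y}{\|y\|}\Big\|\le\eta\qquad\text{for all } y\ne0,\ y^*\in\partial\varphi(y). \tag{4}$$

Such a function is $(1+\eta)$-Lipschitz, and its subgradients at points $y\neq0$ have norm at least $1-\eta$. Integration along rays gives

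$$(1-\eta)\|y\|\le\varphi(y)\le(1+\eta)\|y\|. \tag{5}$$

Put $b=\eta/4$ and $q(u)=b\log\big((1+e^u)/2\big)$. Then $q$ is strictly convex, $q(0)=0$ and $0<q'<b$. For $y=(u,v)$, define

$$\varphi_\eta(y)=\|y\|+b\max\{h_1(y),h_2(y),h_3(y)\}, \tag{6}$$

where

$$h_1=-u+v+q(u),\qquad h_2=-u-v,\qquad h_3=-4u.$$

Each $h_j$ is convex, vanishes at $0$, and satisfies $\|\nabla h_j\|\le4$. So $\varphi_\eta$ is $\eta$-round. Let

$$\Gamma=\{(u,0)\mid u\le0\}.$$

The first lemma says that this ray, which contains the minimizer, cannot be entered.

**Lemma 2.1** *Suppose that $y\notin\Gamma$ and that $w$ is a basic subgradient of $\varphi_\eta$ at $y$. Then $y-tw\notin\Gamma$ for all $t>0$.*

*Proof.* Write $y=(u,v)$, $w=(w_1,w_2)$ and $y\wedge w=uw_2-vw_1$. Suppose that $y-tw=(-a,0)$ with $t>0$ and $a\ge0$. Then $y\wedge w=-aw_2$, and so

$$v=tw_2,\qquad v\,(y\wedge w)\le0. \tag{7}$$

The set $\partial\varphi_\eta(y)$ is the convex hull of the vectors $w^j=y/\|y\|+b\nabla h_j(y)$ for which $h_j$ is active in (6). We have

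$$y\wedge w^1=b\big(u+(1-q'(u))v\big),\qquad y\wedge w^2=b(v-u),\qquad y\wedge w^3=4bv.$$

*Case 1: $v>0$.* If $h_2\ge h_1$, then $q(u)<0$, so $u<0$ and $h_3>h_2$. Thus $h_2$ is not active. If $h_1$ is active and $u<0$, then $h_1\ge h_3$ gives $v>3|u|$. Hence $y\wedge w^1>0$ whenever $h_1$ is active. Since also $y\wedge w^3>0$, we get $y\wedge w>0$, contrary to (7).

*Case 2: $v=0$.* Here $u>0$, and only $h_1$ is active. Then $w_2=b$, contrary to (7).

*Case 3: $v<0$ and $h_1$ is not active.* If $h_2$ is active, then $h_2\ge h_3$ gives $-u\le -v/3$, so $y\wedge w^2<0$. Since also $y\wedge w^3<0$, we get $y\wedge w<0$, contrary to (7).

*Case 4: $v<0$ and $h_1$ is active.* From $h_1\ge h_2$ we get $q(u)\ge2|v|$. Therefore $u>0$, $|v|\le bu/2$, and $h_3$ is not active. The second coordinate of $w^1$ is at least $b/2$, so $w\ne w^1$ by (7). Since $y\wedge w^2<0$, (7) also gives $w\neq w^2$.

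As $w$ is basic, it follows that $h_1$ and $h_2$ are both active, and that $w$ is the point of least norm of the segment $[w^1,w^2]$ and lies strictly between its ends. Hence $2v=-q(u)$, and $w$ is orthogonal to

$$d=(w^1-w^2)/b=(q'(u),2).$$

The strict convexity of $q$ now yields

$$\langle y-tw,d\rangle=\langle y,d\rangle=uq'(u)-q(u)>0.$$

But $\langle(-a,0),d\rangle\le0$. This contradiction completes the proof. □

**Theorem 2.1** *For every $\kappa>1$ there is a Lipschitz convex function on $\mathbb R^2$, with a sharp minimum and condition number at most $\kappa$, on which no run started outside $\Gamma$ terminates. If such a run satisfies (3), then $\sum t_i<\infty$.*

*Proof.* Take $f=\varphi_\eta$ with $(1+\eta)/(1-\eta)\le\kappa$. By (5), the origin is a sharp minimum with modulus $1-\eta$. By Lemma 2.1, no iterate lies in $\Gamma$, so no iterate is optimal. Summing (3) gives $m(1-\eta)^2\sum t_i\le f(x_1)$. □

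Thus the hypotheses of [4, Theorem 3.1] cannot be met on this function by any run started outside $\Gamma$. On the same function, the proximal point method terminates whenever its step lengths have an infinite sum [4, Corollary 2.1].

We now lift the construction to $\mathbb R^3$, whose points we write as $x=(s,y)$ with $s\in\mathbb R$ and $y\in\mathbb R^2$. Let $F(s,r)$ be a finite convex function on $\mathbb R^2$ that is nondecreasing in $r$, and let $\varphi$ be $\eta$-round. Then

$$f(s,y)=F(s,\varphi(y)) \tag{8}$$

is convex, and

$$\partial f(s,y)=\{(\sigma,\tau y^*)\mid(\sigma,\tau)\in\partial F(s,\varphi(y)),\ y^*\in\partial\varphi(y)\}. \tag{9}$$

Indeed, since $\tau\ge0$, the set on the right is compact and convex, and its support function is the directional derivative of $f$.

**Lemma 2.2** *Let $f$ be given by (8) with $\varphi=\varphi_\eta$. If $x_i=(s_i,y_i)$ is a run with $y_1\notin\Gamma$, then*

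$$y_i\ne0\qquad\text{for all } i. \tag{10}$$

*Proof.* Suppose that $y_i\notin\Gamma$, and write $x_i^*=(\sigma,\tau y^*)$ as in (9). If $\tau=0$, then $y_{i+1}=y_i$. If $\tau>0$, then $y^*$ has least norm in $\partial\varphi(y_i)$ when $x_i^*$ has least norm, and $y^*$ is extreme when $x_i^*$ is extreme. So Lemma 2.1 applies. In both cases $y_{i+1}\notin\Gamma$. □

The lower bounds in the next two sections use only two facts: $\varphi$ is $\eta$-round, and the sequence (2) satisfies (10).

## 3 Rates of Convergence

The classical analysis of (2) rests on the angle condition

$$\langle x^*,x-\Pi_S(x)\rangle\ge\mu\,\|x^*\|\,\mathrm{dist}(x,S)\qquad\forall x,\ \forall x^*\in\partial f(x), \tag{11}$$

where $\Pi_S$ is the projection onto $S$. Under (11), the step length $\mu\,\mathrm{dist}(x_i,S)/\|x_i^*\|$ multiplies the distance to $S$ by at most $\sqrt{1-\mu^2}$. For $\mu\le1/\sqrt2$, Shor [13] and Goffin [6] obtain this convergence ratio with the numbers $t_i\|x_i^*\|$ preassigned as a geometric sequence. The next theorem shows that no line search gives a better worst-case ratio.

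**Theorem 3.1** *Let $0<\mu<1$ and $0<\gamma<\sqrt{1-\mu^2}$. There is a Lipschitz convex function on $\mathbb R^3$, with a sharp minimum at the origin and satisfying (11), such that every run with $y_1\notin\Gamma$ obeys*

$$\|x_i\|\ge\gamma^{\,i-1}\|y_1\|\qquad\text{for all } i.$$

*Proof.* Choose $\theta>2\delta>0$ with $\cos(\theta+2\delta)=\mu$ and $\sin(\theta-2\delta)\ge\gamma$. Then choose $\eta$ so small that

$$3\eta\le\sin\theta\sin\delta,\qquad(1+\eta)\tan\theta\le\tan(\theta+2\delta). \tag{12}$$

We shall use the following fact: if $\|p-\tilde p\|\le\|\tilde p\|\sin\delta$ and $\tilde p\neq 0$, then the angle $\angle(p,\tilde p)$ is at most $\delta$.

*The function.* Put $k=\tan\theta$ and $\omega=\pi-\theta$. Define

$$G(\chi)=\frac{e^{k\chi}}{\cos\theta}\big(\cos(\chi+\theta),\sin(\chi+\theta)\big),\qquad F(s,r)=\max_{0\le\chi\le\omega}\langle G(\chi),(s,r)\rangle.$$

Then $F$ is convex, Lipschitz and nondecreasing in $r$. For $(s,r)=\rho(\cos\psi,\sin\psi)$ with $\rho>0$ and $0\le\psi\le\pi$,

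$$\frac{d}{d\chi}\langle G(\chi),(s,r)\rangle=\frac{\rho e^{k\chi}\sin(\psi-\chi)}{\cos^2\theta}.$$

So the maximum is attained only at $\chi=\min\{\psi,\omega\}$. At such points,

$$\nabla F(s,r)=G(\min\{\psi,\omega\}),\qquad F(s,r)\ge\rho.$$

Let $f$ be given by (8) with $\varphi=\varphi_\eta$. It is Lipschitz, $f(0)=0$, and $f(x)\ge(1-\eta)\|x\|$.

*The angle condition.* Let $x=(s,y)$ with $y\ne0$, and let $x^*=(\sigma,\tau y^*)\in\partial f(x)$. Let $\psi$ be the polar angle of $(s,\varphi(y))$. With $\hat y=y/\|y\|$, put

$$\tilde x=(s,\varphi(y)\hat y),\qquad\tilde g=(\sigma,\tau\hat y).$$

Then $\angle(\tilde x,\tilde g)=\min\{\theta,\pi-\psi\}$. By (4) and (5),

$$\|x-\tilde x\|\le2\eta\|\tilde x\|,\qquad\|x^*-\tilde g\|\le\eta\|\tilde g\|. \tag{13}$$

It follows from (12) that $\angle(x,\tilde x)\le\delta$ and

$$\big|\angle(x,x^*)-\min\{\theta,\pi-\psi\}\big|\le2\delta. \tag{14}$$

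If $y=0$ and $s>0$, then $x^*=(1,ky^*)$ with $\|y^*\|\le1+\eta$, so $\angle(x,x^*)\le\theta+2\delta$ by (12). If $y=0$ and $s<0$, the angle is zero. Thus (11) holds.

*An invariant region.* Let $e_1=(1,0,0)$ and $\beta(x)=\angle(x,-e_1)$, and put

$$K=\{x\neq0\mid\beta(x)\ge\theta-\delta\}.$$

We claim that if $x=(s,y)\in K$, $y\ne0$, $x^*\in\partial f(x)$ and $t>0$, then

$$x-tx^*\in K,\qquad\|x-tx^*\|\ge\gamma\|x\|. \tag{15}$$

Suppose first that $\psi\ge\omega$. Then $x^*$ is a positive multiple of $-e_1$. The step increases $s$ and leaves $y$ unchanged, so it increases $\beta$. Also $\angle(x,x^*)=\beta(x)\ge\theta-\delta$.

Suppose next that $\psi<\omega$. Then $\angle(x,x^*)\ge\theta-2\delta$ by (14). In the plane spanned by $e_1$ and $(0,\hat y)$, the vectors $\tilde x$ and $-\tilde g$ have polar angles $\psi$ and $\psi-\omega$. Hence the polar angle of $\tilde x-t\tilde g$ lies in $[-\omega,\omega]$, which means that $\beta(\tilde x-t\tilde g)\ge\theta$. Since $\angle(\tilde x,\tilde g)=\theta$,

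$$\|\tilde x-t\tilde g\|\ge\sin\theta\,\max\{\|\tilde x\|,t\|\tilde g\|\}.$$

Together with (12) and (13), this shows that $\angle(x-tx^*,\tilde x-t\tilde g)\le\delta$. So $x-tx^*\in K$.

In both cases $\theta-2\delta\le\angle(x,x^*)<\pi/2$. Therefore $\|x-tx^*\|\ge\|x\|\sin(\theta-2\delta)$, and (15) is proved.

*The run.* By Lemma 2.2, (10) holds. If $x_i\notin K$, then $\beta(\tilde x_i)<\theta$, so the corresponding angle $\psi$ exceeds $\omega$ and $y_{i+1}=y_i$. Thus $\|x_i\|\ge\|y_1\|$ up to and including the first index, if any, at which $x_i\in K$. From that index on, (15) applies at every step. □

The condition number $L/\alpha$ of this function is much larger than $1/\mu$ when $\mu$ is small. A second choice of $F$ gives a bound in terms of $L/\alpha$.

**Theorem 3.2** *Let $0<\alpha\le1/5$. There is a convex function $f$ on $\mathbb R^3$, with Lipschitz constant $L=5/2$ and a sharp minimum of modulus $\alpha$ at the origin, such that every run with $s_1>0$ and $y_1\notin\Gamma$ obeys*

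$$f(x_i)-f_{min}\ge\alpha s_1\Big(1-\frac{25}{2}\alpha^2\Big)^{i-1}\qquad\text{for all } i.$$

*Proof.* Take $\eta=1/5$, $\varphi=\varphi_\eta$, and

$$f(s,y)=\max\{\alpha s+\varphi(y),\,-3\alpha s+2\varphi(y)\}.$$

Its Lipschitz constant is at most $(9\alpha^2+144/25)^{1/2}\le5/2$. Also $f(0)=0$ and $f(s,y)\ge\alpha|s|+\frac45\|y\|\ge\alpha\|x\|$. Put

$$\Psi_i=s_i+\tfrac54\alpha\|y_i\|.$$

By (9) and (10), there are $\lambda\in[0,1]$ and $y^*$ with $4/5\le\|y^*\|\le6/5$ such that

$$x_i^*=\big(\alpha(1-4\lambda),\,(1+\lambda)y^*\big).$$

If the first term of the maximum is not active at $x_i$, then $\lambda=1$. In this case $s_{i+1}=s_i+3\alpha t_i$ and $\|y_{i+1}\|\ge\|y_i\|-\frac{12}{5}t_i$, so $\Psi_{i+1}\ge\Psi_i$.

If the first term is active, then $\varphi(y_i)\le4\alpha s_i$, and hence $\|y_i\|\le5\alpha s_i\le5\alpha\Psi_i$. Moreover, $s_{i+1}\ge s_i-\alpha t_i$ and $\|y_{i+1}\|\ge\frac45t_i-\|y_i\|$. The terms in $t_i$ cancel, and we obtain

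$$\Psi_{i+1}\ge\Psi_i-\tfrac52\alpha\|y_i\|\ge\big(1-\tfrac{25}{2}\alpha^2\big)\Psi_i.$$

Since $\Psi_1\ge s_1>0$ and $f(x_i)\ge\alpha s_i+\frac45\|y_i\|\ge\alpha\Psi_i$, the result follows by induction. □

**Corollary 3.1** *For every $N\ge1$ there is a convex function on $\mathbb R^3$, with Lipschitz constant $L=5/2$ and $S=\{0\}$, such that every run with $\|x_1\|<\frac65s_1$ and $y_1\notin\Gamma$ obeys*

$$\min_{1\le i\le N+1}f(x_i)-f_{min}\ge\frac{L\,\mathrm{dist}(x_1,S)}{30\sqrt N}.$$

*Proof.* Take $\alpha=1/(5\sqrt N)$ in Theorem 3.2, and use $(1-\frac1{2N})^N\ge\frac12$. □

These bounds match the classical upper bounds up to constants. The ratio in Theorem 3.2 is at least $1-79/\kappa^2$. Polyak's step length $(f(x_i)-f_{min})/\|x_i^*\|^2$ multiplies the distance to $S$ by at most $\sqrt{1-1/\kappa^2}$, and it reaches the accuracy $L\,\mathrm{dist}(x_1,S)/\sqrt N$ within $N$ steps [10].

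## 4 Sufficient Descent

At a non-optimal point, the subgradient of least norm satisfies (3) for all small $t_i$. So runs satisfying (3) always exist. We first show that all of them may fail, from almost every point near the solution and however small $m$ is.

**Theorem 4.1** *Let $f(s,y)=\frac12s^2+\varphi_{1/2}(y)$ and $0<m<1$. Suppose that $\|x_1\|<m/8$, $s_1\ne0$ and $y_1\notin\Gamma$. Then every run satisfying (3) converges to a non-optimal point.*

*Proof.* We have $S=\{0\}$ and $f(x_1)\le2\|x_1\|<m/4$. Summing (3) gives $\sum t_i\|x_i^*\|^2<1/4$. By (10), $\|x_i^*\|\ge1/2$. Hence $\sum\|x_{i+1}-x_i\|<\infty$ and $\sum t_i<1$. So the run converges. Since $s_{i+1}=(1-t_i)s_i$, the first coordinate of its limit has absolute value at least $|s_1|(1-\sum t_i)>0$. □

For functions with weak sharp minima, the outcome depends on $m\kappa^2$, and the critical value is $1$.

**Theorem 4.2** *Let $\kappa>1$ and $0<m<1$.*

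*(a) Suppose that $m<1/\kappa^2$. Let $f$ be a Lipschitz convex function on $\mathbb R^n$ with weak sharp minima and condition number at most $\kappa$. Let $x_i^*$ be the subgradient of least norm, and let $t_i$ be the largest step length satisfying (3). Then, from any $x_1$, the run terminates or converges to a point of $S$.*

*(b) Suppose that $m>1/\kappa^2$. Then there are a constant $c_0>0$ and a Lipschitz convex function on $\mathbb R^3$, with a sharp minimum and condition number at most $\kappa$, with the following property. If $\|y_1\|<c_0s_1$ and $y_1\notin\Gamma$, then every run satisfying (3) converges to a non-optimal point.*

*Proof.* [Proof of (a):] For $x_i\notin S$, the convex function

$$t\mapsto f(x_i-tx_i^*)-f(x_i)+mt\|x_i^*\|^2$$

vanishes at $0$, has right derivative $-(1-m)\|x_i^*\|^2$ there, and tends to $+\infty$. So $t_i$ is well defined and positive, and (3) holds with equality.

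Suppose that the run is infinite. By [4, Lemma 2.1], (1) implies that every subgradient at a non-optimal point has norm at least $\alpha$. As in [4], summing (3) shows that $\sum t_i$ and $\sum\|x_{i+1}-x_i\|$ are finite. Let $\bar x$ be the limit of the run, and let $T_j=\sum_{i\ge j}t_i$. Equality in (3) gives

$$f(x_j)-f(\bar x)\le mL^2T_j. \tag{16}$$

Assume that $\bar x\notin S$, and let $\bar g$ be the element of least norm of $\partial f(\bar x)$. The bounded sequence $\{x_i^*\}$ has all its cluster points in $\partial f(\bar x)$. Hence $\liminf\langle\bar g,x_i^*\rangle\ge\|\bar g\|^2\ge\alpha^2$. As $j\to\infty$,

$$f(x_j)-f(\bar x)\ge\langle\bar g,x_j-\bar x\rangle=\sum_{i\ge j}t_i\langle\bar g,x_i^*\rangle\ge(\alpha^2-o(1))\,T_j.$$

With (16), this yields $mL^2\ge\alpha^2$, a contradiction.

[Proof of (b):] Choose $a$ with $1/\kappa<a<\sqrt m$, and put $c=\sqrt{1-a^2}$. Take $\eta$ so small that

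$$\frac{1+\eta}{a(1-\eta)}\le\kappa,\qquad\nu:=m(1-\eta)^2-a^2>0.$$

Let $F$ be the support function of

$$Q=\{(\sigma,\tau)\mid\sigma^2+\tau^2\le1,\ \sigma\le a,\ \tau\ge0\},$$

and let $f$ be given by (8) with $\varphi=\varphi_\eta$. The function $F$ is $1$-Lipschitz, and $F(s,r)\ge a\|(s,r)\|$ for $r\ge0$. So $f$ is $(1+\eta)$-Lipschitz and has a sharp minimum of modulus $a(1-\eta)$ at the origin.

We have $F(s,r)\ge as+cr$ everywhere. If

$$0<ar<cs, \tag{17}$$

then $(s,r)$ is a positive combination of $(a,c)$ and $(1,0)$. In that case $F(s,r)=as+cr$ and $\nabla F(s,r)=(a,c)$.

Put $r_i=\varphi(y_i)$, which is positive by (10). If $(s_i,r_i)$ satisfies (17), then $x_i^*=(a,cy^*)$ with $\|y^*\|\ge1-\eta$, so $\|x_i^*\|\ge1-\eta$. Condition (3) then gives

$$s_{i+1}=s_i-at_i,\qquad\nu t_i\le c\,(r_i-r_{i+1}). \tag{18}$$

Let $c_0=\min\{\nu/(4ac),\,c/(4a)\}$. Since $r_1\le2\|y_1\|<2c_0s_1$, we have $acr_1/\nu<s_1/2$ and $ar_1<cs_1/2$. By induction using (18),

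$$r_i\le r_1,\qquad s_i\ge s_1-\frac{ac}{\nu}(r_1-r_i)>\frac{s_1}{2},$$

and (17) holds at every iterate. By (18), $\sum t_i<\infty$. So the run converges to a point whose first coordinate is at least $s_1/2$. □

The estimate (18) is of the same type as the one used by Asl and Overton [2] for iterates that avoid a kink. The new ingredient is Lemma 2.2, which shows that every run must avoid the singular line. We do not treat the borderline case $m\kappa^2=1$.

## 5 Arbitrary Subgradients

Lemma 2.1 fails if all subgradients are allowed. In Case 4 of its proof, the segment $[w^1,w^2]$ contains a positive multiple of $y$, and a step along that subgradient can reach the origin. Selecting it amounts to locating the singular set exactly. We now show that finitely many local queries cannot do this in general, using the resisting oracle idea of [9].

By a *local algorithm* we mean a deterministic procedure that generates a sequence (2), with arbitrary subgradients, and makes finitely many queries before each step. A query may be made at any point. It returns the germ of $f$ at that point, and so in particular the value and the whole subdifferential.

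**Theorem 5.1** *Let $F$, $\eta$ and a starting point $x_1$ be as in Theorem 3.1, Theorem 3.2, Corollary 3.1, Theorem 4.1 or Theorem 4.2(b). For every local algorithm, there are an $\eta$-round function $\varphi$ and a point $p\in\mathbb R^2$, arbitrarily close to $0$, with the following property. When the algorithm is applied to $F(s,\varphi(y-p))$, the conclusion of that result holds for the function (8) and the sequence $x_i-(0,p)$, whether or not the subgradients are basic. In the last two cases, the sequence is assumed to satisfy (3).*

*Proof.* For $\xi\in\{0,1\}^{\mathbb N}$ and $k\ge0$, put

$$p_k=\Big(\sum_{j=1}^k\xi_j4^{-j},\,0\Big),\qquad p=p(\xi)=\lim_{k\to\infty}p_k,\qquad a_k=1+\frac{\eta}{3}\,2^{-k}.$$

Define

$$H_k(y)=a_k\|y-p_k\|-3\cdot4^{-k},\qquad\Phi_\xi=\sup_{k\ge0}H_k.$$

Write $d=\|y-p\|$. Since $\|p-p_k\|\le4^{-k}$ and $a_k\le2$,

$$a_kd-5\cdot4^{-k}\le H_k(y)\le a_kd-4^{-k}. \tag{19}$$

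So $\Phi_\xi$ is finite and convex, and $\Phi_\xi(p)=0$.

Let $y\ne p$. By (19), $\Phi_\xi(y)>d$, while $H_k\to\|\cdot-p\|$ uniformly on bounded sets. Hence $\Phi_\xi$ agrees near $y$ with the maximum of finitely many $H_k$. If $H_k$ is active at $y$, then (19) gives

$$\|p-p_k\|\le4^{-k}\le(a_k-1)d\le\eta d/3.$$

Therefore

$$\Big\|\nabla H_k(y)-\frac{y-p}{d}\Big\|\le(a_k-1)+\frac{2\|p-p_k\|}{d}\le\eta.$$

This shows that $\varphi=\Phi_\xi(p+\cdot)$ is $\eta$-round.

Now apply the algorithm to $f_\xi(s,y)=F(s,\Phi_\xi(y))$, and count each iterate as a query. Let $\mathcal G$ be the family of all functions $F(s,\max_{k\le l}H_k(y))$, as $l$ and $\xi$ vary. This family is countable, because $H_0,\dots,H_l$ depend only on $\xi_1,\dots,\xi_l$. At a point with $y\ne p(\xi)$, the germ of $f_\xi$ is the germ of a member of $\mathcal G$.

By induction on the number of queries, only countably many points can be queried while all previous answers are germs of members of $\mathcal G$. So the first query on the line $y=p(\xi)$, if there is one, belongs to a countable set that does not depend on $\xi$. The map $\xi\mapsto p(\xi)$ is injective. Hence, for all but countably many $\xi$, no iterate lies on that line.

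Choose such a $\xi$ beginning with enough zeros that $p$ is as small as desired and $x_1-(0,p)$ still satisfies the conditions on the starting point. This is possible because those conditions are open and do not depend on $\varphi$. The translated sequence satisfies (2) and (10) for the function (8). The proofs in Sections 3 and 4 therefore apply to it without change. □
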